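\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\KK}{\mathbb K}
\newcommand{\TT}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}

\title{Robust Contracting without Continuity in Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adverse selection with ambiguity about the distribution of types and a contract space that need not be metrizable. Each type accepts a nonempty compact set of contracts. The agent's utility is continuous in the contract, and the principal's is upper semicontinuous in the contract with an integrable upper bound. We prove that optimal menus and mechanisms exist, for any set of priors, if the type space is Polish (or compact Hausdorff) and the agent's indirect utility from each individually rational menu is Borel (respectively Baire) measurable. No continuity in the type is assumed; nonmeasurable payoffs of the principal are valued by inner integrals. The result contains the main theorem of Backhoff-Veraguas, Beissner and Horst. A counterexample shows that measurability of the utilities from each single contract is not enough.
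\end{abstract}

\section{Introduction}

A principal offers contracts to a privately informed agent and ranks the outcomes by variational preferences \cite{MMR} over the distribution of his type. Backhoff-Veraguas, Beissner and Horst \cite{BBH} proved that an optimal offer exists when types and contracts form compact Hausdorff spaces. They assume that the agent's utility is jointly continuous, the principal's utility is jointly upper semicontinuous, and the priors are regular. We remove all continuity in the type from their theorem, together with the regularity of the priors. In their place we ask that the agent's indirect utility from every individually rational menu be measurable. The underlying $\sigma$-algebra may be the Baire $\sigma$-algebra of a compact Hausdorff space or the Borel $\sigma$-algebra of a Polish space. We keep the continuity assumptions in the contract, but need compactness only for the set of contracts that a given type accepts. The principal's payoff needs an integrable upper bound and is otherwise arbitrary as a function of the type; where it is not measurable, we take its inner integral.

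Many existence proofs extract from a maximizing sequence a subsequence along which the agent's indirect utilities converge. Page \cite{Page} and Monteiro and Page \cite{MP} work with the Hausdorff metric on the menus of a compact metric space. Carlier and Zhang \cite{CZ} allow a Polish contract space and reduce it to a compact metric one by a coercivity condition. N\"oldeke and Samuelson \cite{NS} use continuity on compact spaces, and Hart and Nisan \cite{HN} use the convexity of the buyer's payoff in a multi-good monopoly. Thus these results, and \cite{BBH}, rest either on a metric for contracts or on continuity in types. Our observation is that neither is needed. The indirect utilities always form a pointwise compact set, and by a dichotomy of Rosenthal \cite{Ros} measurability makes this set sequentially compact.

The measurability hypothesis cannot be reduced to single contracts, as it can in the metrizable theory. We give a model with a compact contract space, types on the circle, one prior, and utilities that are continuous in the contract and Borel in the type, in which no optimum exists. We also give two extensions to other type spaces, under the same standing assumptions. The first concerns perfect priors, a class that includes all Radon measures. One of its conclusions is that, under the continuum hypothesis, an optimal menu exists whenever the principal's payoff from every individually rational menu is measurable. No other result here uses that hypothesis. The second extension concerns Radon priors and a compact contract space, and weakens joint to separate continuity. In that setting, if the contracts form a weakly compact subset of a Banach space, we obtain an optimal mechanism that is itself strongly measurable. In \cite{BBH} only its payoff is measurable.

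Section \ref{sec:ex} introduces three examples, Section \ref{sec:abs} states the results, and Section \ref{sec:app} applies them and shows their limits. Section \ref{sec:con} concludes. Tools from measure theory and topology are collected in Appendix \ref{app:A}, and the proofs are in Appendix \ref{app:B}.

\section{Motivating Examples}\label{sec:ex}

In the first two examples a type is a belief about the state of the world. Beliefs may have atoms, so the natural topology on contracts is that of pointwise convergence, which is not metrizable.

\subsection{An index insurance model}\label{ex:index}

An index takes values in $[0,1]$. A contract $c=(A,p,y)$ consists of a premium $p\in[0,1]$, a payout $y\in[0,1]$ and a trigger event $A$ from
\[
\mathcal I:=\{[t,1]:0\le t\le1\}\cup\{(t,1]:0\le t\le 1\}.
\]
Under pointwise convergence of indicators $\mathcal I$ is compact; it is the split interval. Put $C=\mathcal I\times[0,1]^2$. The agent's type is any Borel probability measure $P$ on $[0,1]$, and his wealth is a bounded Borel function $w$ of the index. The utilities of agent and principal are
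\[
U(P,c)=\int u(w-p+y1_A)\dd P,\qquad V(P,c)=\int v(p-y1_A)\dd P,
\]
where $u,v:\RR\to\RR$ are continuous and $u$ is strictly increasing. The reservation utility is $\int u(w)\dd P$.

A change of topologies does not bring this model within the earlier theory. Let $x<x'$ and $A=[x',1]$. Type $\delta_x$ is indifferent between $(A,0,1)$ and $(A,0,0)$, while type $\delta_{x'}$ prefers the former by at least some $\eta>0$ that does not depend on $x'$. So the uncountably many functions $U(\delta_x,\cdot)$ are at least $\eta/2$ apart in the supremum norm. They cannot all be continuous for a compact metrizable topology on $C$. Moreover, if $C$ is compact and $U$ is jointly continuous, then $P\mapsto U(P,\cdot)$ is norm continuous, and a compact set of types contains only finitely many $\delta_x$. The law of $\delta_x$ for uniformly distributed $x$ is then not a Radon measure.

\subsection{A model with Arrow securities}\label{ex:arrow}

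Let the states and the types be the points of $\TT=\RR/\mathbb Z$, and fix an irrational number $a$. The contracts are the Arrow securities $c_t=1_{\{t\}}$, $t\in\TT$, and the null contract $0$. They form a compact set $C$ under pointwise convergence. Type $\theta$ holds the belief $\frac13\delta_\theta+\frac23\delta_{\theta+a}$, and the principal wants him to take the security $c_\theta$:
\[
U(\theta,c)=\tfrac13c(\theta)+\tfrac23c(\theta+a),\qquad V(\theta,c)=c(\theta).
\]
The reservation utility is zero, and the principal maximizes her expected utility under Lebesgue measure. As in the previous example, both utilities are continuous in the contract and Borel in the type. We shall see that the previous example has an optimal mechanism and this one has none.

\subsection{Bilinear utility on a dual pair}\label{ex:dual}

Following \cite{BBH}, one may quote contracts in units of the agent's utility, which makes that utility bilinear. Let $C\ni0$ be a weakly compact subset of a Banach space $E$, let $\Theta$ be any subset of the dual, and put
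\[
U(\theta,c)=\langle c,\theta\rangle,\qquad V(\theta,c)=h(\langle c,\theta\rangle)-k(c).
\]
Here $h:\RR\to\RR$ is continuous and bounded above, $k:C\to\RR$ is weakly lower semicontinuous, and the reservation utility is zero.

In \cite{BBH} joint continuity is secured by giving $\Theta$ the norm topology, which restricts the priors. For instance, let $E=L^1(Q)$ and let $Z$ be uniform on $[0,1]$ under $Q$. The densities $(1+1_{\{Z\le t\}})/(1+t)$, $0\le t\le\frac12$, are at least $\frac13$ apart in $L^\infty(Q)$. Their law for uniform $t$ is Radon for the weak$^*$ topology but not for the norm. With the weak$^*$ topology, however, $U$ is in general only separately continuous.

\section{An Abstract Screening Problem}\label{sec:abs}

Types form a measurable space $(\Theta,\Sigma)$ and contracts form a Hausdorff space $C$. The utilities of agent and principal are $U,V:\Theta\times C\to\RR$, and the reservation utility is $\underline u:\Theta\to\RR$. The principal has a nonempty set $\KK$ of probability measures on $\Sigma$ and a penalty $\alpha:\KK\to\RR$. A function is \emph{$\kappa$-measurable} if it is measurable for the completion of $\kappa$.

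\subsection{Menus}

Let $C_\theta:=\{c\in C:U(\theta,c)\ge\underline u(\theta)\}$ be the set of contracts that type $\theta$ accepts.

\begin{assumption}\label{as:stand}
For every $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $C_\theta$ is nonempty and compact.
\item[(b)] $U(\theta,\cdot)$ is continuous.
\item[(c)] $V(\theta,\cdot)$ is upper semicontinuous and at most $b(\theta)$ on $C_\theta$, where $b:\Theta\to[0,\infty)$ is $\Sigma$-measurable and integrable under each $\kappa\in\KK$.
\end{enumerate}
\end{assumption}

\begin{definition}
A \emph{menu} is a nonempty closed subset of $C$. It is \emph{individually rational} if it meets every $C_\theta$. The set of such menus is denoted by $T$.
\end{definition}

Note that $C\in T$. For compact $C$ the set $T$ is the one used in \cite{BBH}.

\subsection{Agent}

For $D\in T$, the agent's indirect utility and best responses are
\[
U^*(\theta,D):=\max_{c\in D}U(\theta,c),\qquad \Phi(\theta,D):=\argmax_{c\in D}U(\theta,c).
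\]
The set $\Phi(\theta,D)$ is a nonempty compact subset of $C_\theta$. Our main hypothesis uses a property of $\sigma$-algebras that goes back to Blackwell \cite{Bla}.

\begin{definition}
A $\sigma$-algebra $\A$ on $\Theta$ is \emph{analytic} if the range of every $\A$-measurable map $\Theta\to\RR^\NN$ is an analytic set.
\end{definition}

The Borel $\sigma$-algebra of a Polish space is analytic. So is the Baire $\sigma$-algebra of a compact Hausdorff space, that is, the $\sigma$-algebra generated by the continuous real functions. Indeed, a Baire measurable map into $\RR^\NN$ is a Borel function of countably many continuous functions, so its range is a Borel image of a compact subset of $\RR^\NN$.

\begin{assumption}\label{as:meas}
There is an analytic $\sigma$-algebra $\A$ on $\Theta$ such that $U^*(\cdot,D)$ is $\A$-measurable for every $D\in T$.
\end{assumption}

No relation between $\A$ and $\Sigma$ is required.

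\begin{proposition}\label{pr:agent}
Under Assumption \ref{as:stand}(a),(b), the set $\mathcal R:=\{U^*(\cdot,D):D\in T\}$ is compact in the topology of pointwise convergence. If Assumption \ref{as:meas} also holds, every sequence in $\mathcal R$ has a subsequence that converges at every type.
\end{proposition}

\subsection{Principal}

Ties are broken in the principal's favor. Her payoff from a menu, and the contracts that yield it, are
\[
V^*(\theta,D):=\max_{c\in\Phi(\theta,D)}V(\theta,c),\qquad \Psi(\theta,D):=\argmax_{c\in\Phi(\theta,D)}V(\theta,c).
\]
The next result converts convergence of the agent's utilities into a bound for the principal. It adapts the classical limiting argument, found for instance in \cite{CZ,HN}, and needs no metric.

\begin{proposition}\label{pr:limit}
Let Assumption \ref{as:stand} hold, let $D_n\in T$, and let $\varphi_n(\theta)\in\Phi(\theta,D_n)$ for all $n$ and $\theta$. There is $D\in T$ with the following property. At each $\theta$ where $U^*(\theta,D_n)$ converges, all cluster points of $(\varphi_n(\theta))_n$ lie in $\Phi(\theta,D)$, and
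\[
V^*(\theta,D)\ge\limsup_nV(\theta,\varphi_n(\theta)).
\]
\end{proposition}

For $f\le b$, the inner integral $\int_*f\dd\kappa$ is the supremum of $\int g\dd\kappa$ over all $\Sigma$-measurable $g:\Theta\to[-\infty,\infty)$ with $g\le f$. It is the ordinary integral when $f$ is $\kappa$-measurable. The principal's problem is
\begin{equation}\label{eq:P}
\sup_{D\in T}J\big(V^*(\cdot,D)\big),\qquad\text{where}\quad J(f):=\inf_{\kappa\in\KK}\Big\{\int_*f\dd\kappa+\alpha(\kappa)\Big\}.
\end{equation}
The following is our main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:stand} and \ref{as:meas} hold. For every sequence $(D_n)$ in $T$ there are a subsequence $(D_{n_j})$ and a menu $D\in T$ such that
\begin{equation}\label{eq:dom}
V^*(\theta,D)\ge\limsup_jV^*(\theta,D_{n_j})\qquad\text{for all }\theta\in\Theta.
\end{equation}
Consequently, problem \eqref{eq:P} has a solution.
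\end{theorem}

\begin{remark}\label{rem:BBH}
In the main theorem of \cite{BBH}, $\Theta$ and $C$ are compact Hausdorff, $U$ is jointly continuous, $V$ is jointly upper semicontinuous, and some contract is acceptable to all types. Assumption \ref{as:stand} then holds with constant $b$. Each $U^*(\cdot,D)$ is continuous, so Assumption \ref{as:meas} holds with the Baire $\sigma$-algebra. Each $V^*(\cdot,D)$ is upper semicontinuous, so the integrals in \eqref{eq:P} are ordinary ones. Their theorem is therefore a special case, and it holds for arbitrary Borel priors.
\end{remark}

We turn to two extensions that dispense with Assumption \ref{as:meas}. A probability measure $\kappa$ is \emph{perfect} if the range of each $\Sigma$-measurable $f:\Theta\to\RR$ contains a Borel set $B$ with $\kappa(f^{-1}(B))=1$. A finite Borel measure is \emph{Radon} if it is inner regular with respect to compact sets. Radon probability measures are perfect.

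\begin{proposition}\label{pr:perfect}
Under Assumption \ref{as:stand}, problem \eqref{eq:P} has a solution in each of the following cases.
\begin{enumerate}
\item[(i)] All priors are absolutely continuous with respect to one perfect probability measure $\lambda$ on $\Sigma$, and $U^*(\cdot,D)$ is $\lambda$-measurable for every $D\in T$.
\item[(ii)] The continuum hypothesis holds, all priors are perfect, and $V^*(\cdot,D)$ is $\kappa$-measurable for every $D\in T$ and $\kappa\in\KK$.
\end{enumerate}
\end{proposition}

The measurability in (ii) is just what is needed to write \eqref{eq:P} with ordinary integrals. The second extension includes the result of \cite{BBH} for noncompact type spaces.

\begin{proposition}\label{pr:sep}
Let Assumption \ref{as:stand} hold. Let $\Theta$ be a Hausdorff space with Borel $\sigma$-algebra $\Sigma$, let all priors be Radon, and let $C$ be compact. Suppose that $U$ is separately continuous and that $V=V_1+V_2$, with $V_1$ jointly upper semicontinuous and $V_2$ separately continuous. Then $V^*(\cdot,D)$ is $\kappa$-measurable for all $D\in T$ and $\kappa\in\KK$, and problem \eqref{eq:P} has a solution.
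\end{proposition}

\subsection{On optimal mechanisms}

Let $M$ be the set of individually rational and incentive compatible mechanisms, that is, of maps $\varphi:\Theta\to C$ with
\[
\varphi(\theta)\in C_\theta\quad\text{and}\quad U(\theta,\varphi(\theta))\ge U(\theta,\varphi(\theta'))\qquad\text{for all }\theta,\theta'\in\Theta.
\]
The principal values $\varphi$ at $J(V(\cdot,\varphi(\cdot)))$. As in \cite{BBH}, let $\hat M$ consist of those $\varphi\in M$ for which $V(\cdot,\varphi(\cdot))$ is $\Sigma$-measurable.

\begin{theorem}\label{th:mech}
Let Assumption \ref{as:stand} hold.
\begin{enumerate}
\item[(i)] The supremum over $M$ equals the value of \eqref{eq:P}. If $D^*$ solves \eqref{eq:P}, every $\varphi^*$ with $\varphi^*(\theta)\in\Psi(\theta,D^*)$ for all $\theta$ is optimal in $M$. If in addition $V^*(\cdot,D^*)$ is $\Sigma$-measurable, then $\varphi^*\in\hat M$. In particular, $M$ contains an optimal mechanism under the hypotheses of Theorem \ref{th:main}, Proposition \ref{pr:perfect} or Proposition \ref{pr:sep}.
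\item[(ii)] If Assumption \ref{as:meas} holds, each $V(\theta,\cdot)$ is continuous, and $\hat M\ne\emptyset$, then the supremum over $\hat M$ is attained.
\item[(iii)] In the setting of Proposition \ref{pr:sep}, let $C$ be a weakly compact subset of a Banach space, with the weak topology. There is an optimal $\varphi^*\in M$ such that, for every Radon probability measure $\kappa$ on $\Theta$ and every $\varepsilon>0$, the restriction of $\varphi^*$ to some compact set of $\kappa$-measure at least $1-\varepsilon$ is norm continuous. In particular, $\varphi^*$ is strongly measurable under every prior.
\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{The three examples revisited}

\subsubsection{The index insurance model of Section \ref{ex:index}}

A topological space is \emph{hereditarily separable} if all its subspaces are separable. For such contract spaces, measurability can be checked one contract at a time.

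\begin{lemma}\label{le:HS}
Let Assumption \ref{as:stand} hold, let $C$ be compact and hereditarily separable, and let $\A$ be a $\sigma$-algebra on $\Theta$. If every $U(\cdot,c)$ is $\A$-measurable, so is $U^*(\cdot,D)$ for $D\in T$. If also $V$ is continuous in $c$ and $\A$-measurable in $\theta$, then $V^*(\cdot,D)$ is $\A$-measurable.
\end{lemma}

The split interval $\mathcal I$ is first countable, so $U$ and $V$ are continuous in the contract by dominated convergence. They are bounded, and they are Borel functions of $P$ on the Polish space of probability measures on $[0,1]$.

The space $\mathcal I$ is hereditarily separable, being the union of two Sorgenfrey intervals. So is $C$. Indeed, given $D\subset C$ and a member $O$ of a countable base of $[0,1]^2$, choose countably many points of $D\cap(\mathcal I\times O)$ whose projections are dense in the projection of that set to $\mathcal I$. As $O$ varies, these points form a countable dense subset of $D$.

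By Lemma \ref{le:HS} and Theorems \ref{th:main} and \ref{th:mech}(i), for every nonempty set of Borel priors and every penalty there is an optimal mechanism with a Borel payoff.

\subsubsection{The Arrow securities of Section \ref{ex:arrow}}

\begin{proposition}\label{pr:arrow}
The model of Section \ref{ex:arrow} satisfies Assumption \ref{as:stand}. The principal's supremum over each of $T$, $M$ and $\hat M$ equals $\frac12$, and none of them is attained.
\end{proposition}

Incentive compatibility turns this model into the search for a largest measurable independent set in the graph of an irrational rotation. That there is no such set is a standard fact of measurable combinatorics; see \cite{CK}. Ergodic obstructions to the existence of Bayesian equilibria appear in \cite{Sim}.

The example can also be written in the $L^1$--$L^\infty$ duality of \cite{BBH}. Let $Q$ be the fair coin-tossing measure on $\{-1,1\}^\TT$, with coordinates $r_t$. By Bessel's inequality, $c_t\mapsto r_t$ and $0\mapsto0$ define a homeomorphism of $C$ onto a weakly compact subset of $L^1(Q)$. Up to a positive factor, the two utilities become
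\[
E_Q\big[\big(1+\tfrac14r_\theta+\tfrac12r_{\theta+a}\big)c\big]\qquad\text{and}\qquad E_Q[r_\theta c].
\]
So weak compactness and bilinearity do not restore existence.

\subsubsection{The bilinear model of Section \ref{ex:dual}}

Give $\Theta$ the weak$^*$ topology and let the priors be Radon for it. Assumption \ref{as:stand} holds with constant $b$, and Proposition \ref{pr:sep} applies with $V_1=-k$ and $V_2=h\circ U$. By Theorem \ref{th:mech}(iii), some optimal mechanism is strongly measurable under all priors. The set of types need be neither norm compact nor bounded.

\subsection{A prior that is not perfect}\label{sec:tal}

Measurability alone does not give existence on an arbitrary probability space. Let $\Theta$ be the power set of $\NN=\{1,2,\dots\}$. Talagrand \cite{Tal} constructed a complete probability measure $\nu$ on $\Theta$ that extends fair coin tossing and gives measure one to every free ultrafilter; see also \cite[\S464]{Fre4}. Take $\KK=\{\nu\}$, $\alpha=0$ and $\underline u=0$, and let $C=\beta\NN$ be the space of ultrafilters on $\NN$. Put
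\[
U(\theta,c)=1_{\{\theta\in c\}},\qquad V(\theta,c)=-U(\theta,c)-k(c),
\]
where $k(n)=1/n$ on $\NN$ and $k=0$ on the free ultrafilters. Both utilities are continuous in $c$.

A menu is either a finite subset of $\NN$ or contains a free ultrafilter. In the first case $U^*(\cdot,D)$ has mean at least $\frac12$, so the menu is worth strictly less than $-\frac12$. The menu $\{n\}$ is worth $-\frac12-\frac1n$. In the second case $U^*(\cdot,D)=1$ and $V^*(\cdot,D)=-1$ almost surely. Thus $U^*(\cdot,D)$ and $V^*(\cdot,D)$ are always measurable, yet the supremum $-\frac12$ is not attained. Analyticity cannot be dropped from Assumption \ref{as:meas}, nor perfectness from Proposition \ref{pr:perfect}.

\section{Concluding Remarks}\label{sec:con}

Under Assumption \ref{as:stand}, on a Polish type space, an optimal menu can fail to exist only if some menu gives the agent an indirect utility that is not Borel. Proposition \ref{pr:arrow} shows that such a failure does occur. Since \eqref{eq:dom} holds at every type, no reference measure is involved. Theorem \ref{th:main} therefore yields existence for any criterion $J$ such that $f\ge\limsup f_n$ implies $J(f)\ge\limsup J(f_n)$.

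We end with some technical comments. Assumption \ref{as:meas} enters only through the subsequence in Proposition \ref{pr:agent}. If $C$ is compact and metrizable, that proposition can be applied with the Polish space of all continuous functions on $C$ as type space, each function having its minimum as reservation utility. This gives Theorem \ref{th:main} for any measurable type space, in line with the known metrizable theory. The model of \cite{HN}, with payments normalized to be nonnegative, satisfies Assumptions \ref{as:stand} and \ref{as:meas} directly. We do not treat the budget constraints of \cite{MP,CZ}, the multi-agent models of \cite{Bal}, or the moral hazard of \cite{KRS}. Finally, we do not know whether the continuum hypothesis can be removed from Proposition \ref{pr:perfect}(ii).

\appendix

\section{Abstract Results}\label{app:A}

\subsection{Pointwise compact sets of measurable functions}

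We rely on two known dichotomies.

\begin{theorem}[Rosenthal \cite{Ros}; see also \cite{BFT,Tod}]\label{th:ros}
A pointwise bounded sequence of continuous real functions on a Polish space $Z$ has a subsequence that either converges pointwise or has closure in $\RR^Z$ homeomorphic to $\beta\NN$.
\end{theorem}

\begin{theorem}[Fremlin \cite{Fre}; see also {\cite[\S463]{Fre4}}]\label{th:fre}
On a complete perfect probability space, a sequence of measurable real functions has a subsequence that either converges almost everywhere or has no measurable pointwise cluster point.
\end{theorem}

The following consequence of Theorem \ref{th:ros} is a variant of results in \cite{BFT}. We write $\mathfrak c$ for the cardinality of $\RR$.

\begin{lemma}\label{le:seq}
If $\A$ is analytic, every pointwise compact set $\mathcal F$ of $\A$-measurable real functions is sequentially compact.
\end{lemma}

\begin{proof}
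Let $f_n\in\mathcal F$. The range $X$ of $f=(f_n)_n:\Theta\to\RR^\NN$ is analytic, so there is a continuous surjection $\pi$ from a Polish space $Z$ onto $X$. Its coordinates $\pi_n$ are continuous and pointwise bounded.

For an ultrafilter $\W$ on $\NN$, define $\ell_\W:X\to\RR$ by $\ell_\W(x)=\lim_\W x_n$. Every point of the closure of $\{\pi_n:n\in\NN\}$ in $\RR^Z$ has the form $\ell_\W\circ\pi$. The function $g=\lim_\W f_n$ belongs to $\mathcal F$, so it is $\A$-measurable. The graph of $\ell_\W$ is the range of $(f,g)$ and is therefore analytic. There are only $\mathfrak c$ analytic subsets of $\RR^\NN\times\RR$, so the closure has at most $\mathfrak c$ points.

As $\beta\NN$ has $2^{\mathfrak c}$ points, Theorem \ref{th:ros} gives a subsequence of $(\pi_n)$ that converges on $Z$. Since $\pi(Z)=f(\Theta)$, the same subsequence of $(f_n)$ converges on $\Theta$.
\end{proof}

\subsection{Two lemmas of Fatou type}

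\begin{lemma}\label{le:fatou}
Let $\kappa\in\KK$ and $f,f_n\le b$. If $f\ge\limsup f_n$ outside a $\kappa$-null set $N\in\Sigma$, then $\int_*f\dd\kappa\ge\limsup\int_*f_n\dd\kappa$.
\end{lemma}

\begin{proof}
The supremum defining $\int_*f_n\dd\kappa$ is attained by some $g_n\le f_n$, namely the pointwise supremum of a maximizing sequence. Put $g=\limsup g_n$ off $N$ and $g=-\infty$ on $N$. Then $g\le f$, and Fatou's lemma for $b-g_n\ge0$ gives $\int g\dd\kappa\ge\limsup\int g_n\dd\kappa$.
\end{proof}

The next lemma is modelled on Mathias's theorem on selective ultrafilters \cite{Mat}. Limits are taken in $[-\infty,\infty]$.

\begin{lemma}\label{le:CH}
Under the continuum hypothesis there is a free ultrafilter $\W$ on $\NN$ with the following property. If $B\subset\RR^\NN\times\RR$ is Borel and $\lim_\W x_n\le y$ for all $(x,y)\in B$, then there is an infinite $A\subset\NN$ with $\limsup_{n\in A}x_n\le y$ for all $(x,y)\in B$.
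\end{lemma}

\begin{proof}
List the Borel sets as $(B_\xi)_{\xi<\omega_1}$. We construct infinite sets $A_\xi\subset\NN$ such that $A_\xi\setminus A_\eta$ is finite for $\eta<\xi$. At stage $\xi$, diagonalization gives an infinite $A$ with $A\setminus A_\eta$ finite for all $\eta<\xi$. If $\limsup_{n\in A}x_n\le y$ for all $(x,y)\in B_\xi$, put $A_\xi=A$. Otherwise choose $(x,y)\in B_\xi$ and an infinite $A_\xi\subset A$ along which $x_n$ tends to a limit greater than $y$.

Finite intersections of the $A_\xi$ are infinite, so some free ultrafilter $\W$ contains them all. If $\lim_\W x_n\le y$ throughout $B_\xi$, the second case did not occur at stage $\xi$, and $A_\xi$ is the required set.
\end{proof}

\subsection{Separate continuity and selections}

Let $Z$ be compact Hausdorff and let $Y$ be a nonempty set of continuous real functions on $Z$ that is compact in the pointwise topology. By Namioka's theorem \cite{Nam}, every nonempty closed subset of $Y$ has nonempty relatively open subsets of arbitrarily small diameter in the supremum norm. A weakly compact subset of a Banach space is such a set $Y$, with $Z$ the dual unit ball. The next proof uses the slicing method of \cite{JR,GMS}.

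\begin{lemma}\label{le:slice}
There is a rule $s$ that selects a point from each nonempty closed subset of $Y$ and has the following property. Let $\kappa$ be a finite Radon measure on a compact Hausdorff space $K$, let $\Gamma:K\twoheadrightarrow Y$ have nonempty values and closed graph, and let $\varepsilon>0$. Then the restriction of $s\circ\Gamma$ to some compact $K'\subset K$ with $\kappa(K\setminus K')\le\varepsilon$ is norm continuous.
\end{lemma}

\begin{proof}
Fix $m\ge1$. Namioka's theorem and transfinite recursion give increasing open sets $(G^m_\xi)_{\xi\le\gamma_m}$, running from $\emptyset$ to $Y$ with unions at limit ordinals, such that each $G^m_{\xi+1}\setminus G^m_\xi$ has diameter at most $1/m$. For nonempty closed $F\subset Y$, compactness shows that the first of these sets to contain $F$ has a successor index $\xi+1$. Put $s_m(F)=F\setminus G^m_\xi$. This set is nonempty, closed and of diameter at most $1/m$. Let $s(F)$ be the unique point common to the decreasing sets $s_m\circ\dots\circ s_1(F)$.

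Put $\Gamma_0=\Gamma$, $\Gamma_m=s_m\circ\Gamma_{m-1}$ and $K_0=K$. Suppose that $\Gamma_{m-1}$ has closed graph over the compact set $K_{m-1}$. Then the sets
\[
O_\xi:=\{\theta\in K_{m-1}:\Gamma_{m-1}(\theta)\subset G^m_\xi\}
\]
are relatively open and increase from $\emptyset$ to $K_{m-1}$. At a limit ordinal $\xi$ we have $O_\xi=\bigcup_{\eta<\xi}O_\eta$, because the values of $\Gamma_{m-1}$ are compact. Hence $\kappa(O_\xi)=\sup_{\eta<\xi}\kappa(O_\eta)$, because $\kappa$ is Radon. Transfinite induction gives $\kappa(K_{m-1})=\sum_\xi\kappa(O_{\xi+1}\setminus O_\xi)$.

We can therefore choose finitely many distinct indices $\xi_i$ and compact sets $L_i\subset O_{\xi_i+1}\setminus O_{\xi_i}$ whose union $K_m$ satisfies $\kappa(K_{m-1}\setminus K_m)\le\varepsilon2^{-m}$. On $L_i$ we have $\Gamma_m=\Gamma_{m-1}\setminus G^m_{\xi_i}$. So $\Gamma_m$ has closed graph over $K_m$, and the induction continues. Each $L_i$ is relatively open in $K_m$, and its image under $s\circ\Gamma$ has diameter at most $1/m$. The set $K'=\bigcap_mK_m$ is as required.
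\end{proof}

The following consequence is known; compare \cite[\S462]{Fre4}.

\begin{corollary}\label{co:SD}
Let $\kappa$ be a Radon probability measure on a Hausdorff space $\Theta$, let $C$ be compact Hausdorff, and let $W:\Theta\times C\to\RR$ be separately continuous. There are compact sets $K\subset\Theta$, of measure arbitrarily close to one, such that $W$ is jointly continuous on $K\times C$.
\end{corollary}

\begin{proof}
Take a compact $K_0$ of measure close to one. The map $\theta\mapsto W(\theta,\cdot)$ is continuous for the pointwise topology, so the image $Y$ of $K_0$ is compact. By Lemma \ref{le:slice} with $\Gamma(\theta)=\{W(\theta,\cdot)\}$, the map is norm continuous on a compact $K\subset K_0$ of almost the same measure. This gives joint continuity on $K\times C$.
\end{proof}

\section{Proofs}\label{app:B}

We first record the usual correspondence between menus and mechanisms \cite{Page,BBH}. If $D\in T$, every selection of $\Phi(\cdot,D)$ belongs to $M$. Conversely, for $\varphi\in M$ let $D_\varphi$ be the closure of $\varphi(\Theta)$. Individual rationality, incentive compatibility and the continuity of $U(\theta,\cdot)$ give
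\begin{equation}\label{eq:del}
D_\varphi\in T,\qquad \varphi(\theta)\in\Phi(\theta,D_\varphi),\qquad V(\theta,\varphi(\theta))\le V^*(\theta,D_\varphi).
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:agent}]
Each incentive constraint defines a closed subset of $\prod_\theta C_\theta$. So $M$ is compact by Tychonoff's theorem. The map $\varphi\mapsto U(\cdot,\varphi(\cdot))$ is continuous from $M$ to $\RR^\Theta$, and by the correspondence above its range is $\mathcal R$. This proves the first claim. The second follows from Lemma \ref{le:seq}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:limit}]
Let $L(\theta)$ be the set of cluster points of $(\varphi_n(\theta))_n$. It is a nonempty subset of the compact set $C_\theta$. Hence the closure $D$ of $\bigcup_\theta L(\theta)$ belongs to $T$.

Fix $\theta$ with $U^*(\theta,D_n)\to r$. For every $\theta'$ we have $U(\theta,\varphi_n(\theta'))\le U^*(\theta,D_n)$, with equality for $\theta'=\theta$. By continuity, $U(\theta,\cdot)\le r$ on each $L(\theta')$ and hence on $D$, while $U(\theta,\cdot)=r$ on $L(\theta)$. Thus $L(\theta)\subset\Phi(\theta,D)$.

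Now choose a subsequence, depending on $\theta$, along which $V(\theta,\varphi_n(\theta))$ tends to its upper limit. The corresponding contracts have a cluster point $c\in L(\theta)$, and upper semicontinuity gives
\begin{equation}\label{eq:cl}
V(\theta,c)\ge\limsup_nV(\theta,\varphi_n(\theta)).
\end{equation}
This proves the claim. We note for later use that \eqref{eq:cl} is an equality if $V(\theta,\cdot)$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{pr:agent}, along a subsequence $U^*(\theta,D_{n_j})$ converges for every $\theta$. Proposition \ref{pr:limit}, applied to selections of $\Psi(\cdot,D_{n_j})$, gives \eqref{eq:dom}.

Let $S\in[-\infty,\infty)$ be the value of \eqref{eq:P}. Apply the first part to a maximizing sequence, and write $f_n=V^*(\cdot,D_n)$. For every $\kappa\in\KK$, Lemma \ref{le:fatou} yields
\begin{equation}\label{eq:opt}
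\int_*V^*(\cdot,D)\dd\kappa+\alpha(\kappa)\ \ge\ \limsup_j\Big\{\int_*f_{n_j}\dd\kappa+\alpha(\kappa)\Big\}\ \ge\ \lim_jJ(f_{n_j})=S.
\end{equation}
Taking the infimum over $\kappa$ shows that $D$ is optimal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:perfect}]
Let $(D_n)$ be a maximizing sequence, let $\varphi_n$ be a selection of $\Psi(\cdot,D_n)$, and put $f_n=V^*(\cdot,D_n)$. Recall that the completion of a perfect measure is perfect.

(i) By Proposition \ref{pr:agent}, every subsequence of $(U^*(\cdot,D_n))$ has a cluster point in $\mathcal R$, and this point is $\lambda$-measurable. By Theorem \ref{th:fre}, some subsequence converges $\lambda$-almost everywhere. Proposition \ref{pr:limit} gives $D\in T$ for which the inequality in \eqref{eq:dom} holds $\lambda$-almost everywhere, hence almost everywhere under each prior. So \eqref{eq:opt} holds for each prior.

(ii) Take $\W$ from Lemma \ref{le:CH}. As $M$ is compact, $\varphi=\lim_\W\varphi_n$ exists in $M$. Put $D=D_\varphi$ and $g=V^*(\cdot,D)$. By \eqref{eq:del} and upper semicontinuity, $g\ge\lim_\W f_n$ everywhere.

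Fix $\kappa\in\KK$. The map $F=((f_n)_n,g)$ is $\kappa$-measurable with values in $\RR^\NN\times\RR$, a space Borel isomorphic to $\RR$. By perfectness there is a Borel set $B\subset F(\Theta)$ such that $F\in B$ holds $\kappa$-almost everywhere. Every $(x,y)\in B$ satisfies $\lim_\W x_n\le y$. Lemma \ref{le:CH} gives a subsequence with $g\ge\limsup_jf_{n_j}$ $\kappa$-almost everywhere, and \eqref{eq:opt} follows. The subsequence depends on $\kappa$, but $D$ does not. Hence $D$ is optimal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sep}]
We use the following results of \cite[Section 3 and Appendix A]{BBH}. The space $\mathrm{CL}(C)$ of all menus is compact in the Fell topology. Suppose that $K$ is compact Hausdorff, $U$ is continuous on $K\times C$, and $V$ is upper semicontinuous there. Then $U^*$ is continuous and $V^*$ is upper semicontinuous on $K\times\mathrm{CL}(C)$. Moreover, $D\mapsto\int_KV^*(\cdot,D)\dd\kappa$ is upper semicontinuous for every finite Radon measure $\kappa$ on $K$.

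Taking singletons for $K$ shows that $T$ is closed, hence compact. Fix $\kappa\in\KK$. Corollary \ref{co:SD} gives compact sets $K_j$ with $\kappa(K_j)\to1$ such that $U$ and $V_2$ are continuous on $K_j\times C$. Passing to finite unions, we may assume that the $K_j$ increase. For $D\in T$ the function $V^*(\cdot,D)$ is Borel on each $K_j$, hence $\kappa$-measurable. Since $V^*(\cdot,D)\le b$, monotone convergence gives
\[
\int V^*(\cdot,D)\dd\kappa=\int b\dd\kappa+\inf_j\int_{K_j}\big(V^*(\cdot,D)-b\big)\dd\kappa .
\]
The right side is upper semicontinuous in $D\in T$. So is the objective in \eqref{eq:P}, as an infimum of such functions. It therefore attains its maximum on $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mech}]
(i) By \eqref{eq:del} and the monotonicity of $J$, no $\varphi\in M$ is worth more than the menu $D_\varphi$. Conversely, for $D\in T$ a selection of $\Psi(\cdot,D)$ lies in $M$ and has payoff exactly $V^*(\cdot,D)$. All claims follow.

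(ii) Let $(\varphi_n)$ be a maximizing sequence in $\hat M$. By Proposition \ref{pr:agent} we may assume that $U^*(\cdot,D_{\varphi_n})$ converges everywhere. Take $D$ from Proposition \ref{pr:limit}, and for each $\theta$ let $\varphi(\theta)\in\Phi(\theta,D)$ be the contract $c$ in \eqref{eq:cl}. Then $\varphi\in M$, and
\[
V(\cdot,\varphi(\cdot))=\limsup_nV(\cdot,\varphi_n(\cdot))
\]
is $\Sigma$-measurable. So $\varphi\in\hat M$, and Lemma \ref{le:fatou} shows as in \eqref{eq:opt} that $\varphi$ is optimal there.

(iii) Let $D^*$ solve \eqref{eq:P}, let $s$ be the rule of Lemma \ref{le:slice} for $Y=C$, and put $\varphi^*(\theta)=s(\Psi(\theta,D^*))$. This mechanism is optimal by (i). Given $\kappa$ and $\varepsilon$, Corollary \ref{co:SD} provides a compact $K$ with $\kappa(K)>1-\varepsilon/2$ such that $U$ is continuous and $V$ is upper semicontinuous on $K\times C$. On $K$ the function $U^*(\cdot,D^*)$ is continuous and $V^*(\cdot,D^*)$ is Borel. By Lusin's theorem we may shrink $K$, keeping $\kappa(K)>1-\varepsilon/2$, so that both are continuous. The graph of $\Psi(\cdot,D^*)$ over $K$ is then the closed set
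\[
\{(\theta,c)\in K\times D^*:\ U(\theta,c)\ge U^*(\theta,D^*),\ V(\theta,c)\ge V^*(\theta,D^*)\}.
\]
Lemma \ref{le:slice}, applied with $\varepsilon/2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:HS}]
The maximum of a continuous function over $D$ is its supremum over a fixed countable dense subset of $D$. So $U^*(\cdot,D)$ is $\A$-measurable. Under the additional hypothesis, the same holds for
\[
g_m(\theta):=\max_{c\in D}\big\{V(\theta,c)-m\big(U^*(\theta,D)-U(\theta,c)\big)\big\},\qquad m\in\NN.
\]
The numbers $g_m(\theta)$ decrease to some $r\ge V^*(\theta,D)$. The sets of $c\in D$ at which the expression in braces is at least $r$ are nonempty, compact and decreasing in $m$. A common point $c$ lies in $\Phi(\theta,D)$ and satisfies $V(\theta,c)\ge r$. Hence $V^*(\cdot,D)=\inf_mg_m$ is $\A$-measurable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:arrow}]
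Assumption \ref{as:stand} holds with $C_\theta=C$ and $b=1$. Let $\lambda$ be Lebesgue measure. For $\varphi\in M$ put $H=\{\theta:\varphi(\theta)=c_\theta\}$, so that $V(\cdot,\varphi(\cdot))=1_H$. If both $\theta$ and $\theta+a$ were in $H$, type $\theta$ could raise his utility from $\frac13$ to $\frac23$ by reporting $\theta+a$. Hence $H\cap(H-a)=\emptyset$.

The value of $\varphi$ is $\lambda(H')$ for some Borel set $H'\subset H$. Since $H'$ and $H'-a$ are disjoint, $\lambda(H')\le\frac12$. In case of equality, $H'-a$ is the complement of $H'$ up to a null set, so $H'-2a=H'$ up to a null set. This contradicts the ergodicity of the rotation by $2a$. Every mechanism, and therefore every menu, is thus worth less than $\frac12$.

Given $\delta\in(0,\frac12)$, choose $n\in\NN$ such that $na$ is at distance less than $\delta$ from $\frac12$ modulo one. The Borel set
\[
H:=\{\theta\in\TT:\ n\theta\in[0,\tfrac12-\delta)\ \text{modulo one}\}
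\]
has measure $\frac12-\delta$ and is disjoint from $H-a$. The set $D=\{0\}\cup\{c_t:t\in H\}$ is closed, because each $c_t$ is isolated in $C$. A type $\theta\in H$ is not offered $c_{\theta+a}$ and chooses $c_\theta$. A type $\theta\notin H$ is not offered $c_\theta$. So $V^*(\cdot,D)=1_H$, and any selection of $\Psi(\cdot,D)$ is a mechanism in $\hat M$ worth $\frac12-\delta$.
\end{proof}

\end{document}
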